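# EXACT CONVERGENCE ORDERS FOR MONITORED INEXACT PROXIMAL GRADIENT METHODS BEYOND THE KURDYKA–ŁOJASIEWICZ EXPONENT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Rates for non-convex proximal-gradient methods are usually upper bounds expressed through the Kurdyka–Łojasiewicz (KL) exponent. We determine the exact rates of the HA-AIPG method of Eiamniran, Cholamjiak, and Yao on tame objectives, which include an analytic or semialgebraic loss plus a semialgebraic regularizer. Each stationary point has a finite set $\Lambda\subset(2,\infty)$ with the following property. Under the original error condition, every run converging to that point is either linearly convergent or has an objective gap of exact order $k^{-\ell/(\ell-2)}$ for some $\ell\in\Lambda$. Every element of $\Lambda$ occurs. The resulting worst-case rate is never slower than the KL rate, and it can be linear when the KL exponent is arbitrarily close to one. We also determine worst-case exponents under absolute errors and, for semialgebraic objectives, the exponent of the iteration complexity over a bounded level set.

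Keywords. Non-convex composite optimization, inexact proximal gradient method, Kurdyka–Łojasiewicz exponent, two-sided convergence rates, o-minimal structure.

## 1. INTRODUCTION

Regularized estimation and learning problems commonly take the form

$$\min_{x\in\mathbb R^N}F(x):=g(x)+h(x),\tag{1.1}$$

with a smooth, possibly non-convex loss $g$ and a convex regularizer $h$.

Li and Lin [15] made extrapolation safe for (1.1) by comparing an extrapolated candidate $z_{k+1}$ with a plain proximal-gradient point $v_{k+1}$. Gu et al. [9] allowed both points to be inexact. The hybrid adaptive method HA-AIPG of Eiamniran, Cholamjiak, and Yao [7] computes $z_{k+1}$ with a Barzilai–Borwein step. It accepts a point $w$ between the two candidates when

$$F(w)\le F(x_k)-c\|w-x_k\|^2\quad\text{and}\quad F(w)\le F(v_{k+1}).\tag{1.2}$$

Their main result [7, Theorem 4.11 and Corollary 4.12] proves convergence to a stationary point $x^*$ under relative-error, boundedness, continuity, and KL assumptions. For a KL exponent $\theta\in(1/2,1)$, it gives

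$$F(x_k)-F(x^*)\le F(v_k)-F(x^*)=O\big(k^{-1/(2\theta-1)}\big).\tag{1.3}$$

This is the standard rate for descent methods [1, 8, 15]. Other error models are treated in [11, 18, 19, 20]. Where these works give rates, they are again upper bounds in terms of $\theta$ and the decay of the errors. The lower bounds in [16, 21] concern a worst function in a class, so they do not identify the rate on a given problem.

More is known for gradient flows. Kurdyka, Mostowski, and Parusiński [13] showed that, along a convergent analytic gradient trajectory, the objective gap is comparable to one of finitely many powers of the distance to the limit. This was extended to smooth functions in polynomially bounded structures in [14], and Choi and Hung [5] characterized the decay in time. These results concern solutions of an evolution equation. An HA-AIPG run is constrained only by inequalities, its steps can be far from the gradient direction, and its objective is nonsmooth.

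We attach to $x^*$ a finite set $\Lambda\subset(2,\infty)$, called its rate spectrum, and prove the following for the unmodified method.

1. Under the relative-error condition of [7], every run accumulating at $x^*$ converges linearly or satisfies, for some $\ell\in\Lambda$,
$$F(x_k)-F(x^*)\asymp k^{-\ell/(\ell-2)},\qquad \|x_k-x^*\|\asymp k^{-1/(\ell-2)}\tag{1.4}$$
(Theorem 4.8). Every $\ell\in\Lambda$ is realized by some run (Theorem 4.10).
2. Each $\ell\in\Lambda$ is at most $1/(1-\theta)$, so (1.4) implies (1.3). The improvement can be large. In Section 5, (1.3) gives an exponent arbitrarily close to $1$, while all runs converge linearly.
3. Polynomially decaying absolute errors can replace the relative-error condition. When $\Lambda\ne\emptyset$, we find the exact worst-case exponent and the slowest error decay that leaves it unchanged (Theorem 4.9 and Corollary 4.11).
4. For semialgebraic $F$, we find the exact exponent of the iteration complexity over a bounded level set (Theorem 4.13). It can also be strictly better than the KL prediction.

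The rate statements assume tameness. This is stronger than the existence of a KL exponent, and it is the usual way of obtaining one. Worst cases are taken over the runs permitted in [7], including inexact trial points and small $c$. At isolated global minimizers, the worst rate is also attained with exact proximal steps (Corollary 4.12).

## 2. PRELIMINARIES AND RELATED WORK

**2.1. Notation and preliminaries.** We write $a\lesssim b$ if $a\le Cb$ eventually for some constant $C$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. The following conditions, taken from [7], hold throughout.

**Assumption 2.1.** The function $g$ has an $L$-Lipschitz gradient, $h$ is proper, lower semicontinuous, and convex, and $F$ is bounded below.

Put $\partial F=\nabla g+\partial h$ and $\sigma(x)=\operatorname{dist}(0,\partial F(x))$. A point is stationary if $\sigma(x)=0$. For every $\xi\in\partial F(x)$ and every $u$,

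$$F(u)\ge F(x)+\langle\xi,u-x\rangle-\frac L2\|u-x\|^2.\tag{2.1}$$

The set $\operatorname{prox}^{\epsilon}_{\gamma h}(y)$ consists of the points that minimize $h+\frac1{2\gamma}\|\cdot-y\|^2$ to within $\epsilon$. Fix $0<\lambda<1/L$, and set $a=\frac1{2\lambda}-\frac L2$ and $B=L+\frac1\lambda$.

**Lemma 2.2.** *Let $x\in\operatorname{dom}h$, $\bar v=\operatorname{prox}_{\lambda h}(x-\lambda\nabla g(x))$, and $G=\|\bar v-x\|$.*

1. *If $v\in\operatorname{prox}^\epsilon_{\lambda h}(x-\lambda\nabla g(x))$ and $d=\sqrt{2\lambda\epsilon}$, then $\|v-\bar v\|\le d$ and*
$$F(v)\le F(x)-a\|v-x\|^2+\epsilon,\qquad F(v)\le F(\bar v)+\epsilon+Bd(G+d).$$
2. *One has $\sigma(\bar v)\le BG$, $G\le\lambda\sigma(x)$, and $0\le F(x)-F(\bar v)\le\frac32\lambda\sigma(x)^2$.*
3. *A point $u$ belongs to $\operatorname{prox}^\epsilon_{\gamma h}(y-\gamma\nabla g(y))$ whenever $\epsilon\ge\frac\gamma2\big(\sigma(u)+(L+\frac1\gamma)\|u-y\|\big)^2$.*

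*Proof.* (1) The proximal objective is $1/\lambda$-strongly convex, which bounds $\|v-\bar v\|$. Comparing its values at $v$ and $x$ and using the descent lemma gives the first displayed inequality. The difference between $F$ and the proximal objective has gradient $\nabla g(u)-\nabla g(x)-(u-x)/\lambda$, of norm at most $B\|u-x\|$. Integration from $\bar v$ to $v$ gives the second.

(2) The first bound follows from the optimality condition at $\bar v$. If $\xi\in\partial F(x)$, then $x=\operatorname{prox}_{\lambda h}(x-\lambda\nabla g(x)+\lambda\xi)$, so nonexpansiveness gives $G\le\lambda\|\xi\|$. The value bounds follow from (1) with $\epsilon=0$ and from (2.1).

(3) For $\xi\in\partial F(u)$, the proximal objective has the subgradient $\xi-\nabla g(u)+\nabla g(y)+(u-y)/\gamma$ at $u$. By strong convexity, its gap at $u$ is at most $\gamma/2$ times the squared norm of this vector. $\square$

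**2.2. The KL property and tame objectives.** Given a stationary point $x^*$, write

$$F_*=F(x^*),\qquad r=\|x-x^*\|,\qquad t=F(x)-F_*.$$

The KL property at $x^*$ means that $\varphi'(t)\sigma(x)\ge1$ whenever $r$ and $t>0$ are small. Here $\varphi$ is continuous and concave, $\varphi(0)=0$, and $\varphi$ is $C^1$ with $\varphi'>0$ away from zero. A number $\theta\in[0,1)$ is a KL exponent if one can take $\varphi(t)=Ct^{1-\theta}$.

**Definition 2.3.** The function $F$ is *tame at* $x^*$ if the part of its graph in some ball around $(x^*,F_*)$ is definable in a polynomially bounded o-minimal structure on the real field.

This holds if $g$ is real analytic or semialgebraic and $h$ is semialgebraic or globally subanalytic. A function that is tame at $x^*$ has a KL exponent there [4]. We use the following facts about such structures [6, 17].

- **(O1)** First-order constructions preserve definability, and a definable family of nonempty sets has a definable selection. The members of a definable family have a uniformly bounded number of connected components.
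- **(O2)** A definable function $\phi:(0,1)\to\mathbb R$ is $C^1$ and monotone near zero. Unless it vanishes there, $\phi(r)\sim br^\ell$ with $b\ne0$, the power $r^\ell$ is definable, and $r\phi'(r)/\phi(r)\to\ell$. In particular, $r\phi'(r)\to0$ if $\phi$ is bounded. For semialgebraic or globally subanalytic $\phi$, the exponent is rational.
- **(O3)** Only finitely many exponents $\ell$ occur in a definable family of such functions.

Section 4.7 also uses the L-regular decomposition with parameters [12, 14].

- **(O4)** For a semialgebraic family $\{S_e\}$ of bounded sets, there are constants $J$ and $C_0$ and a partition of each $S_e$ into at most $J$ pieces, depending semialgebraically on $e$. Any two points $x,y$ of a piece are joined within it by a curve of length at most $C_0\|x-y\|$.

The curves in (O4) can be taken from one semialgebraic family. In an L-regular cell they are built inductively, by following the base curve at a fixed relative height between the bounding graphs and then moving vertically.

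## 3. MAIN RESULTS: THE RATE SPECTRUM

**3.1. The HA-AIPG iteration.** Fix $0<c<a$ and $0<\gamma_{\min}\le\lambda\le\gamma_{\max}$. Starting from $x_{-1}=x_0\in\operatorname{dom}h$, the method forms $y_k=x_k+\beta_k(x_k-x_{k-1})$ and

$$z_{k+1}\in\operatorname{prox}^{\epsilon_k}_{\gamma_kh}(y_k-\gamma_k\nabla g(y_k)),\qquad v_{k+1}\in\operatorname{prox}^{\epsilon_k}_{\lambda h}(x_k-\lambda\nabla g(x_k)).$$

It tests $w=v_{k+1}+\alpha(z_{k+1}-v_{k+1})$ for finitely many $\alpha\in(0,1]$, beginning with $\alpha=1$. The first point satisfying (1.2) becomes $x_{k+1}$. If there is none, then $x_{k+1}=v_{k+1}$ and the momentum is reset.

In [7], $\beta_k\in[0,1)$ is a restarted FISTA coefficient and $\gamma_k\in[\gamma_{\min},\gamma_{\max}]$ is a clipped spectral step. Our proofs use only these ranges. A *run* is any sequence generated in this way with $\sum_k\epsilon_k<\infty$.

**3.2. Slow arcs.** Let $F$ be tame at a stationary point $x^*$. An *arc* is a definable map $\zeta:(0,\bar r)\to\operatorname{dom}\partial F$ such that

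$$\|\zeta(r)-x^*\|=r,\qquad 0\ne t(r):=F(\zeta(r))-F_*\to0.$$

By (O2), every definable curve in $\operatorname{dom}\partial F$ along which $r\to0$ and $0\ne t\to0$ can be reparametrized as an arc.

Write $\zeta(r)=x^*+rd(r)$. Since $d$ is bounded, $\zeta'(r)=d(r)+o(1)$. Applying (2.1) on both sides of $r$ gives

$$t'(r)=\langle\xi,\zeta'(r)\rangle\qquad\text{for all }\xi\in\partial F(\zeta(r)).\tag{3.1}$$

By (O2), $|t(r)|\asymp r^\ell$ for some $\ell>0$, and (3.1) yields

$$r\,\sigma(\zeta(r))\ge(\ell-o(1))\,|t(r)|.\tag{3.2}$$

Hence $\sigma(\zeta(r))\asymp r^m$ with $m\le\ell-1$. We call $\ell$ the *order* of the arc and $m$ its *slope order*.

**Definition 3.1.** An arc is *slow* if $t>0$ on it and $m=\ell-1$. Let $\mathcal L$ be the set of orders of slow arcs. The *rate spectrum* of $F$ at $x^*$ is $\Lambda=\mathcal L\cap(2,\infty)$. For $s>1$, put

$$\chi(s)=\inf\big\{\ell\max\{s-1,\ s/m\}:\ \text{some arc has order }\ell\text{ and slope order }m>0\big\},$$

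with $\inf\emptyset=\infty$.

A KL exponent must satisfy $\theta\ell\ge m$ on every arc with $t>0$, whereas $\Lambda$ involves only the slow arcs. This inequality and the bound $\ell\ge m+1$ give, respectively,

$$\ell\le\frac1{1-\theta}\quad(\ell\in\Lambda),\qquad\qquad\chi(s)\ge2s-1.\tag{3.3}$$

**3.3. Geometric estimates.** Parts (1) and (3) below adapt the characteristic exponents of [13] to nonsmooth functions. Part (2) is a nonsmooth form of the Bochnak–Łojasiewicz inequality [3].

**Lemma 3.2.** *Let $F$ be tame at a stationary point $x^*$.*

1. *The set $\mathcal L$ is finite.*
2. *There is $\kappa>0$ such that $r\sigma(x)\ge\kappa t$ whenever $r$ and $t>0$ are small.*
3. *For each $K$ there is $M_0$ with the following property. If $r$ and $t>0$ are small and $r\sigma(x)\le Kt$, then $M_0^{-1}\le r/t^{1/\ell}\le M_0$ for some $\ell\in\mathcal L$.*
4. *Let $s>1$ be rational and $C>0$. The points with $r\le C\varepsilon^{s-1}$ and $\sigma(x)\le C\varepsilon^s$ satisfy $|t|=O(\varepsilon^{\chi(s)})$ as $\varepsilon\to0$, where $\varepsilon^\infty=0$.*

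*Proof.* (1) Put $E(x,\xi)=\langle\xi,x-x^*\rangle/t$. An arc with $t>0$ is slow exactly when it carries definable subgradients $\xi(r)$ with $r\|\xi\|\le Kt$ for some $K$. In that case, (3.1) gives

$$E(\zeta(r),\xi(r))=rt'(r)/t(r)+o(1)\to\ell.$$

By definable selection, $\ell\in\mathcal L$ if and only if there is $K$ such that, for every small $\varepsilon>0$, some pair $(x,\xi)$ satisfies

$$\xi\in\partial F(x),\quad r<\varepsilon,\quad 0<t<\varepsilon,\quad r\|\xi\|\le Kt,\quad |E(x,\xi)-\ell|<\varepsilon.\tag{3.4}$$

Thus $\mathcal L$ is definable. Select $K$ definably in $\ell$, and then $(x,\xi)$ definably in $(\ell,\varepsilon)$. Each $\ell\in\mathcal L$ is the quotient of the exponents of $\varepsilon\mapsto t$ and $\varepsilon\mapsto r$. By (O3), there are finitely many such quotients.

(2) Otherwise, definable selection gives an arc with $r\sigma/t\to0$, contrary to (3.2).

(3) Otherwise, for each small $\varepsilon$ we can definably select a point with $r,t<\varepsilon$ that violates the assertion for $M_0=1/\varepsilon$. These points form a slow arc on which no ratio $r/t^{1/\ell}$, $\ell\in\mathcal L$, has a finite positive limit. This is impossible when $\ell$ is the order of that arc.

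(4) Let $H(\varepsilon)$ be the supremum of $|t|$ over these points. Applying (2.1) at $x$ and at $x^*$ gives $|t|\le r\sigma(x)+Lr^2/2$. Hence $H(\varepsilon)\to0$, and $H$ is definable near zero. If $H$ does not vanish there, select points with $|t|\ge H/2$. They form an arc with $m>0$, $r\lesssim\varepsilon^{s-1}$, and $r^m\lesssim\varepsilon^s$. Therefore

$$H\lesssim r^\ell\lesssim\varepsilon^{\ell\max\{s-1,\,s/m\}}\le\varepsilon^{\chi(s)}.\qquad\square$$

*Remark 3.3.* For semialgebraic $F$, formula (3.4) shows that the union of the spectra over all stationary points is a semialgebraic subset of $\mathbb Q$. It is therefore finite. If $F$ is positively homogeneous of degree $p$ and $x^*=0$, then $E\equiv p$, so $\Lambda\subset\{p\}$ whatever the KL exponent is.

## 4. THEORETICAL ANALYSIS

**4.1. Algorithmic assumptions.** We consider two alternative conditions on the reference point. Neither restricts the trial point. The first is [7, Assumption 4.9].

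**Assumption 4.1 (Relative error).** There are $\tau\in[0,\frac1\lambda-\frac L2)$ and $\xi_{k+1}\in\partial h(v_{k+1})$ such that

$$\big\|\nabla g(x_k)+\lambda^{-1}(v_{k+1}-x_k)+\xi_{k+1}\big\|\le\tau\|v_{k+1}-x_k\|.$$

**Assumption 4.2 (Absolute error).** For a rational $s>1$, one has $v_{k+1}\in\operatorname{prox}^{\hat\epsilon_k}_{\lambda h}(x_k-\lambda\nabla g(x_k))$ with $\hat\epsilon_k=O(k^{-2s})$.

**4.2. Descent estimates and finite length.** Both cases will be reduced to the following notion.

**Definition 4.3.** Let $\{F(x_k)\}$ be finite and nonincreasing, and put $\rho_k=\sqrt{F(x_k)-F(x_{k+1})}$. The sequence $\{x_k\}$ is *monitored*, with constant $A\ge1$, if there are points $\tilde x_k$ such that

$$\max\{\|x_{k+1}-x_k\|,\ \|\tilde x_k-x_k\|,\ \sigma(\tilde x_k)\}\le A\rho_k,\qquad |F(\tilde x_k)-F(x_k)|\le A\rho_k^2.$$

Sequences satisfying the sufficient-decrease and relative-error conditions of [2] are monitored with $\tilde x_k=x_{k+1}$. Proposition 4.7 below therefore applies to them as well.

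**Lemma 4.4.** *Under Assumption 4.1, $F(x_{k+1})\le F(v_{k+1})\le F(x_k)$. The run is monitored with $\tilde x_k=v_{k+1}$ and a constant depending only on $L,\lambda,c,\tau$.*

*Proof.* Put $a'=\frac1\lambda-\frac L2-\tau>0$. As in [7, Lemma 4.10], the subgradient inequality for $h$ and the Lipschitz continuity of $\nabla g$ give

$$F(v_{k+1})\le F(x_k)-a'\|v_{k+1}-x_k\|^2,\qquad\sigma(v_{k+1})\le(B+\tau)\|v_{k+1}-x_k\|.$$

In both outcomes of the selection, $F(x_{k+1})\le F(v_{k+1})$ and $\rho_k^2\ge\min\{c,a'\}\|x_{k+1}-x_k\|^2$. All the required bounds follow. $\square$

For a monitored sequence and a stationary point $x^*$, write $r_k=\|x_k-x^*\|$ and $\delta_k=F(x_k)-F_*$. Suppose that $\delta_{k+1}\ge0$, so that $\rho_k\le\sqrt{\delta_k}$. Call step $k$ *fast* if $\rho_k^2\ge\delta_k/(2A)$, and *ordinary* otherwise. In an ordinary step,

$$\delta_k/2<F(\tilde x_k)-F_*<3\delta_k/2.\tag{4.1}$$

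The next lemma is the usual KL argument [2], in the form needed later.

**Lemma 4.5.** *Let $x^*$ be an accumulation point of a monitored sequence. Then $x^*$ is stationary and $\delta_k\downarrow0$. If $F$ has the KL property at $x^*$, the sequence has finite length and, for large $k$,*

$$r_k\le A\psi(\delta_k),\qquad \psi(t):=2A\varphi(t/2)+2\sqrt{2At}.\tag{4.2}$$

*Proof.* The values $F(x_k)$ have a finite limit $F_\infty$, so $\rho_k\to0$. Along a subsequence, $\tilde x_k\to x^*$, $\sigma(\tilde x_k)\to0$, and $F(\tilde x_k)\to F_\infty$. Passing to the limit in (2.1) gives $F(u)\ge F_\infty-\frac L2\|u-x^*\|^2$ for all $u$. Together with lower semicontinuity, this shows that $F(x^*)=F_\infty$ and that $x^*$ is stationary.

There is $\nu>0$, depending only on $F$, $x^*$, and $A$, such that

$$\rho_k\le\psi(\delta_k)-\psi(\delta_{k+1})\qquad\text{if }r_k<\nu\text{ and }0\le\delta_{k+1}\le\delta_k<\nu.\tag{4.3}$$

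This is trivial if $\delta_k=0$. Otherwise, in a fast step,

$$\rho_k\le\rho_k^2\sqrt{2A/\delta_k}\le2\sqrt{2A}\big(\sqrt{\delta_k}-\sqrt{\delta_{k+1}}\big).$$

In an ordinary step, (4.1) and the KL inequality at $\tilde x_k$ give $A\rho_k\varphi'(\delta_k/2)\ge1$. By concavity,

$$\rho_k\le A\varphi'(\delta_k/2)\rho_k^2\le2A\big(\varphi(\delta_k/2)-\varphi(\delta_{k+1}/2)\big).$$

Choose $j$ with $\delta_j<\nu$ and $r_j+A\psi(\delta_j)<\nu$. By induction, (4.3) applies for all $k\ge j$. Summation gives finite length and (4.2). $\square$

**4.3. One-way passage between scales.** Let $F$ be tame at $x^*$. Write $\Lambda=\{\ell_1<\dots<\ell_n\}$, where $n=0$ is allowed, and put $\ell_0=2$. Fix a KL exponent $\theta\ge1/2$ and a number $0<\eta<1-\theta$. By (3.3), $\eta<1/\ell_i$ for every $i$.

For $\delta_k>0$, set $Q_{i,k}=r_k/\delta_k^{1/\ell_i}$. Given $M>1$, define

$$I_0=\{k:Q_{0,k}\le M\},\qquad I_i=\{k:M^{-1}\le Q_{i,k}\le M\}\quad(1\le i\le n).$$

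Outside these index sets, the distance can decrease only by a small power of the decrease in the gap.

**Lemma 4.6.** *Given $A$, for every sufficiently large $M$ there is $\nu\in(0,1)$ with the following properties. Consider a monitored sequence with constant $A$ and an index with $r_k<\nu$ and $0<\delta_{k+1}\le\delta_k<\nu$.*

1. *If $k\notin I_0\cup\dots\cup I_n$, then $r_{k+1}/\delta_{k+1}^\eta\ge r_k/\delta_k^\eta$. In particular, $Q_{i,k+1}\ge Q_{i,k}$ for every $i$.*
2. *If $i\ge1$ and $Q_{i,k}\ge1/(2M)$, then $Q_{i,k+1}\ge1/(2M)$.*

*Proof.* (1) We first show that

$$r_k\rho_k\ge A\delta_k/\eta.\tag{4.4}$$

Since $k\notin I_0$, we have $r_k>M\sqrt{\delta_k}$. In a fast step, this gives (4.4) once $M\ge A\sqrt{2A}/\eta$.

In an ordinary step, put $r=\|\tilde x_k-x^*\|$ and $t=F(\tilde x_k)-F_*$. For $M\ge2A$, we have $\|\tilde x_k-x_k\|\le A\sqrt{\delta_k}\le r_k/2$. Thus $r/r_k$ and $t/\delta_k$ both lie in $[1/2,3/2]$. If (4.4) fails, then

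$$r\sigma(\tilde x_k)\le\tfrac32Ar_k\rho_k\le(3A^2/\eta)\,t.$$

Apply Lemma 3.2(3) with $K=3A^2/\eta$. Since $\mathcal L$ is finite, for large $M$ we obtain $M^{-1}\le r_k/\delta_k^{1/\ell}\le M$ for some $\ell\in\mathcal L$. If $\ell>2$, then $k\in I_i$ for some $i\ge1$. If $\ell\le2$, then $r_k\le M\sqrt{\delta_k}$ and $k\in I_0$. Both conclusions contradict the hypothesis, so (4.4) holds.

Now (4.4) and the inequality $1-\eta u\ge(1-u)^\eta$ on $[0,1]$ give

$$r_{k+1}\ge r_k-A\rho_k\ge r_k\Big(1-\eta\frac{\rho_k^2}{\delta_k}\Big)\ge r_k\Big(\frac{\delta_{k+1}}{\delta_k}\Big)^\eta.$$

(2) If $Q_{i,k}\ge1/M$, then for small $\nu$,

$$Q_{i,k+1}\ge Q_{i,k}-A\delta_k^{1/2-1/\ell_i}\ge1/(2M).$$

Suppose instead that $1/(2M)\le Q_{i,k}<1/M$. The quantity $Q_{j,k}=Q_{i,k}\delta_k^{1/\ell_i-1/\ell_j}$ is below $1/M$ for $j\ge i$. For small $\nu$, it exceeds $M$ for $j<i$. Hence part (1) applies. $\square$

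**4.4. Exact convergence orders.**

**Proposition 4.7.** *Let a monitored sequence accumulate at a point $x^*$ where $F$ is tame. Then it converges to $x^*$ with finite length, and exactly one of the following holds.*

- *(a) There is $\vartheta\in(0,1)$ with $\delta_{k+1}\le\vartheta\delta_k$ for large $k$, and $r_k=O(\sqrt{\delta_k})$.*
- *(b) The relations (1.4) hold for some $\ell\in\Lambda$.*

*Proof.* Lemma 4.5 gives convergence and finite length. If some $\delta_k$ vanishes, the sequence is eventually constant and (a) holds. Assume from now on that all $\delta_k$ are positive, and fix $M$ as in Lemma 4.6.

We first show that the sequence settles on one scale. If all the sets $I_i$ were finite, Lemma 4.6(1) would give $r_k\gtrsim\delta_k^\eta$. This contradicts the bound $r_k\lesssim\delta_k^{1-\theta}$ from (4.2). Let $i$ be the largest index for which $I_i$ is infinite, and put $\ell=\ell_i$.

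Suppose that $Q_{i,k}>M$ at a large index $k$ beyond all elements of $I_{i+1},\dots,I_n$. Then $Q_{j,k}\ge Q_{i,k}>M$ for $j\le i$, so $k$ lies in none of the sets. Lemma 4.6(1) gives $Q_{i,k+1}>M$. By induction, $I_i$ is finite, a contradiction. Combining this with Lemma 4.6(2), we obtain, for all large $k$,

$$r_k\le M\delta_k^{1/\ell},\qquad\text{and}\qquad r_k\ge\frac{\delta_k^{1/\ell}}{2M}\ \text{ if }\ell>2.\tag{4.5}$$

We next bound $\delta_k$ from above. By (4.5), $\|\tilde x_k-x^*\|\le(M+A)\delta_k^{1/\ell}$. In an ordinary step, Lemma 3.2(2) at $\tilde x_k$ gives

$$(M+A)\delta_k^{1/\ell}\,A\rho_k\ge\kappa\delta_k/2.$$

In a fast step, $\rho_k\gtrsim\delta_k^{1/2}\ge\delta_k^{1-1/\ell}$. Put $\mu=1-2/\ell$. In both cases,

$$\delta_k-\delta_{k+1}\gtrsim\delta_k^{1+\mu}.$$

For $\ell=2$, this proves (a). For $\ell>2$, convexity gives

$$\delta_{k+1}^{-\mu}-\delta_k^{-\mu}\ge\mu\delta_k^{-1-\mu}(\delta_k-\delta_{k+1})\gtrsim1,$$

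so $\delta_k\lesssim k^{-1/\mu}$.

It remains to bound $\delta_k$ from below when $\ell>2$. Put $q=(4M^2)^{-\ell}$. If $j<k$ are large and $\delta_k\le q\delta_j$, then (4.5) and the Cauchy–Schwarz inequality give

$$\frac{\delta_j^{1/\ell}}{4M}\le r_j-r_k\le A\sum_{j\le j'<k}\rho_{j'}\le A\sqrt{(k-j)\delta_j}.$$

Consequently,

$$k-j\ge(4AM)^{-2}\delta_j^{-\mu}.\tag{4.6}$$

The right side tends to infinity, so $\delta_{j+1}>q\delta_j$ for all large $j$. Given a large $k$, let $j$ be the last index with $q\delta_j\ge\delta_k$. Then $j<k$, and $j\to\infty$ as $k\to\infty$. By (4.6),

$$\delta_k>q\delta_{j+1}>q^2\delta_j\gtrsim k^{-1/\mu}.$$

Since $1/\mu=\ell/(\ell-2)$, these bounds and (4.5) prove (b). $\square$

**Theorem 4.8.** *Let a run satisfy Assumption 4.1 and have an accumulation point $x^*$. Then $x^*$ is stationary. If $F$ has the KL property at $x^*$, the run converges to $x^*$ with finite length.*

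*If $F$ is tame at $x^*$, then either the run converges linearly in the sense of Proposition 4.7(a), or there is $\ell\in\Lambda$ such that*

$$F(x_k)-F_*\asymp k^{-\frac{\ell}{\ell-2}},\qquad\|x_k-x^*\|\asymp k^{-\frac1{\ell-2}},\qquad\min_{k\le j\le2k}\|v_{j+1}-x_j\|\asymp k^{-\frac{\ell-1}{\ell-2}}.$$

*Proof.* Everything except the last relation follows from Lemmas 4.4 and 4.5 and Proposition 4.7. The upper bound in that relation follows from $\sum_{j\ge k}\|v_{j+1}-x_j\|^2\le A^2\delta_k$. For the lower bound, Lemma 3.2(2) gives

$$(B+\tau)\|v_{k+1}-x_k\|\ge\sigma(v_{k+1})\ge\frac{\kappa\delta_{k+1}}{r_k+A\sqrt{\delta_k}}\gtrsim k^{-\frac{\ell-1}{\ell-2}}.\qquad\square$$

**4.5. Convergence orders under absolute errors.** Without Assumption 4.1, the objective may increase. We restore descent by adding one variable, a device used by Sun et al. [19].

**Theorem 4.9.** *Let a run satisfy Assumption 4.2 and accumulate at a point $x^*$ where $F$ is tame. Then $x^*$ is stationary, and the run converges to it with finite length. Either (1.4) holds for some $\ell\in\Lambda$ with $\ell>2+1/(s-1)$, or*

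$$\|x_k-x^*\|=O(k^{1-s}),\qquad|F(x_k)-F_*|=O\big(k^{-\min\{\chi(s),\,2s\}}\big).\tag{4.7}$$

*Proof.* Let $\bar v_{k+1}$ be the exact reference point and $G_k=\|\bar v_{k+1}-x_k\|$. Lemma 2.2(1), the selection rule, and $c<a$ give $\|v_{k+1}-\bar v_{k+1}\|=O(k^{-s})$ and

$$F(x_{k+1})\le F(x_k)-c\max\{\|v_{k+1}-x_k\|^2,\|x_{k+1}-x_k\|^2\}+\hat\epsilon_k,\tag{4.8}$$

$$F(x_{k+1})\le F(\bar v_{k+1})+Ck^{-s}(G_k+k^{-s}).\tag{4.9}$$

Put

$$p=2+\frac1{s-1},\qquad\Phi(x,u)=F(x)+|u|^p,\qquad u_k=Uk^{1-s}\quad(k\ge1).$$

The function $\Phi$ satisfies Assumption 2.1 and is tame at $(x^*,0)$. Since $u_k^p=U^pk^{1-2s}$, we can choose $U$ so that $u_k^p-u_{k+1}^p\ge\hat\epsilon_k+k^{-2s}$.

Let $\rho_k^2=\Phi(x_k,u_k)-\Phi(x_{k+1},u_{k+1})$. By (4.8), the quantities $k^{-s}$, $\|x_{k+1}-x_k\|$, and $G_k$ are all $O(\rho_k)$. Moreover, $u_k-u_{k+1}$ and $u_k^{p-1}$ are $O(k^{-s})$, and $\sigma(\bar v_{k+1})\le BG_k$. Finally, (4.9) gives $0\le F(x_k)-F(\bar v_{k+1})=O(\rho_k^2)$. Hence $\{(x_k,u_k)\}$ is monitored for $\Phi$, with auxiliary points $(\bar v_{k+1},u_k)$.

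Lemma 4.5 and Proposition 4.7 now give stationarity, convergence, and finite length. Since $u_k\asymp k^{-1/(p-2)}$, alternative (b) holds for $\Phi$ with some $\ell\ge p$.

Suppose first that $\ell>p$. Then $u_k$ and $u_k^p$ are negligible in the two relations, so (1.4) holds for $F$. On a slow arc of $\Phi$ of order $\ell$, we have $\sigma(x)+|u|^{p-1}\lesssim r^{\ell-1}$. Therefore $|u|=o(r)$ and $|u|^p=o(r^\ell)$. The projection of this arc is a slow arc of $F$ of the same order, so $\ell\in\Lambda$.

Suppose next that $\ell=p$. Then $\|x_k-x^*\|=O(k^{1-s})$ and

$$\sum_{i\ge k}G_i^2\lesssim\Phi(x_k,u_k)-F_*\lesssim k^{1-2s}.$$

Call $i$ *quiet* if $G_i\le Ki^{-s}$. For large $K$, this sum bound forces both $[k/2,k)$ and $[k,2k]$ to contain a quiet index for all large $k$. Enlarging $K$, we also obtain from (4.8) that $F(x_{i+1})\le F(x_i)$ at every index that is not quiet. At a quiet index, Lemma 3.2(4) with $\varepsilon=1/i$ gives $|F(\bar v_{i+1})-F_*|=O(i^{-\chi(s)})$.

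Let $i$ be the last quiet index below $k$, and let $j$ be the first quiet index at or above $k$. Using (4.9),

$$F(\bar v_{j+1})\le F(x_j)\le F(x_k)\le F(x_{i+1})\le F(\bar v_{i+1})+O(i^{-2s}).$$

Since $i\asymp j\asymp k$, this proves (4.7). $\square$

**4.6. Sharpness.**

**Theorem 4.10.** *Let $F$ be tame at a stationary point $x^*$.*

1. *For each $\ell\in\Lambda$ and all sufficiently small $c$, some run with exact reference points satisfies (1.4).*
2. *Let $s>1$ be rational, and let an arc have order $\ell$ and slope order $m>0$. Then some run satisfying Assumption 4.2 converges to $x^*$ with $|F(x_k)-F_*|\asymp k^{-\ell\max\{s-1,\,s/m\}}$.*

*Proof.* By Lemma 2.2(3), a prescribed point $x_{k+1}$ is an admissible value of both $z_{k+1}$ and $v_{k+1}$ for the tolerance

$$\epsilon_k=C\big(\sigma(x_{k+1})+\|x_{k+1}-x_k\|+\|x_k-x_{k-1}\|\big)^2,\tag{4.10}$$

where $C$ depends only on $L$, $\gamma_{\min}$, and $\gamma_{\max}$.

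(1) Take a slow arc $\zeta$ of order $\ell$. There are $b,K,r_0>0$ such that, on $(0,r_0]$,

$$t'(r)\ge br^{\ell-1},\qquad\sigma(\zeta(r))\le Kr^{\ell-1},\qquad\|\zeta'(r)\|\le2.$$

Put $T=2^\ell\lambda K^2/b$, and reduce $r_0$ so that $Tr_0^{\ell-2}\le1/2$. Define $r_{k+1}=r_k-Tr_k^{\ell-1}$ and $x_k=\zeta(r_k)$. Since $r_{k+1}^{2-\ell}-r_k^{2-\ell}\to(\ell-2)T$, this sequence satisfies (1.4). Also, $r_{k+1}\ge r_k/2$, so

$$F(x_k)-F(x_{k+1})\ge2\lambda K^2r_k^{2\ell-2}\ge2\lambda\sigma(x_k)^2,\qquad\|x_{k+1}-x_k\|\le2Tr_k^{\ell-1}.$$

Take $z_{k+1}=x_{k+1}$, and let $v_{k+1}$ be exact. The tolerances (4.10) are summable. The first test in (1.2) holds at $\alpha=1$ if $c\le\lambda K^2/(2T^2)$, and the second holds by Lemma 2.2(2). Thus $\{x_k\}$ is a run.

(2) Put $b=\max\{s-1,s/m\}$ and $x_k=\zeta((k+k_0)^{-b})$, with $k_0$ large. The steps and slopes are $O(k^{-s})$, so (4.10) is $O(k^{-2s})$. Take $z_{k+1}=v_{k+1}=x_{k+1}$. The method selects this point whatever the outcome of the tests. $\square$

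The *worst-case exponent* of a class of runs is the supremum of the numbers $e$ such that every run in the class converging to $x^*$ satisfies $|F(x_k)-F_*|=O(k^{-e})$. Here $c$ ranges over $(0,a)$.

**Corollary 4.11.** *Let $F$ be tame at a stationary point $x^*$. All runs converging to $x^*$ under Assumption 4.1 converge linearly if and only if $\Lambda=\emptyset$.*

*If $\Lambda\ne\emptyset$, put $\ell^*=\max\Lambda$ and $e^*=\ell^*/(\ell^*-2)$. The worst-case exponent is $e^*$ under Assumption 4.1 and $\min\{e^*,\chi(s)\}$ under Assumption 4.2. The two agree exactly when*

$$s\ge s^*:=\frac{\ell^*-1}{\ell^*-2}.$$

*Proof.* Exact reference points satisfy both assumptions. In view of Theorems 4.8–4.10, it remains to remove the term $2s$ and identify the threshold. If $s\ge s^*$, then (3.3) gives $\min\{\chi(s),2s\}\ge2s-1\ge e^*$. If $s<s^*$, a slow arc of order $\ell^*$ gives

$$\chi(s)\le s\ell^*/(\ell^*-1)<\min\{e^*,2s\}.\qquad\square$$

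At an isolated global minimizer, the worst order requires no special choice of errors. The identity in the next result is due to Gwoździewicz [10] for analytic functions, in the form of a relation between growth and gradient exponents.

**Corollary 4.12.** *Let $F$ be tame at an isolated global minimizer $x^*$, and suppose that $1/2$ is not a KL exponent there. Then $\Lambda\ne\emptyset$, and the least KL exponent is $1-1/\ell^*$.*

*Moreover, for fixed $\lambda,c,\tau$, there is a set of initial points accumulating at $x^*$ from which every run satisfying Assumption 4.1 obeys (1.4) with $\ell=\ell^*$. This set is open if $F$ is continuous.*

*Proof.* The function

$$W(r)=\min\Big\{r^2,\ \min_{\|x-x^*\|=r}F(x)-F_*\Big\}$$

is positive and definable near zero, so $W(r)\asymp r^q$ with $q\ge2$. By Lemma 3.2(2), $1-1/q$ is a KL exponent. Hence $q>2$.

Let $x$ attain the inner minimum, and let $y$ minimize $F+(2W(r)/r)\|\cdot-x\|$. Then $\|y-x\|\le r/2$, $F(y)-F_*\asymp r^q$, and $\sigma(y)\lesssim r^{q-1}$. Lemma 3.2(3) gives $q\in\Lambda$. By (3.3), $q=\ell^*$, and no KL exponent is smaller than $1-1/q$.

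For large $M$ and small $\nu'$, consider the initial points with $r_0<\nu'$ and $\delta_0<(Mr_0)^q$. They accumulate at $x^*$. By (4.3), a run from such a point has finite length and stays close to $x^*$. Its limit is stationary by Lemma 4.5 and has value $F_*$ by the KL inequality, so the limit is $x^*$.

The conditions $\delta_k>0$ and $r_k\ge\delta_k^{1/q}/(2M)$ persist. Indeed, they give $r_{k+1}\ge r_k-A\sqrt{\delta_k}>0$, so $\delta_{k+1}>0$ by isolation, and Lemma 4.6(2) applies. This excludes every alternative in Proposition 4.7 except order $q$. $\square$

**4.7. Complexity over a bounded level set.** The constants in Theorem 4.8 may depend on the run. We now give bounds that hold for all runs simultaneously.

Let $F$ be semialgebraic, let $S=\{F\le\bar F\}$ be nonempty and bounded, and put $S_e=\{x\in S:\sigma(x)\le e\}$. By (2.1), $F$ is $e$-Lipschitz with respect to arclength along curves in $S_e$. Partition these sets as in (O4), and define

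$$D_K(e)=\sup\big\{F(x)-F(y):\ x,y\text{ lie in one piece of }S_e,\ \ e\|x-y\|\le K(F(x)-F(y))\big\}.$$

This function is semialgebraic and nondecreasing in $K$. Let $\omega$ be the least nonnegative number such that $D_K(e)=O(e^{2-\omega})$ as $e\to0$ for every $K$. By (O2) and (O3), it exists and is rational. If $\omega>0$, then $D_K(e)\asymp e^{2-\omega}$ for large $K$.

The set $V$ of stationary values is finite, and $\operatorname{dist}(F(x),V)^{\bar\theta}\le C\sigma(x)$ on $S$ for some $\bar\theta\in[1/2,1)$ [4]. Since the pieces are connected, $D_K(e)=O(e^{1/\bar\theta})$. Thus

$$\omega\le2-1/\bar\theta<1.$$

The middle expression is the complexity exponent supplied by the KL inequality.

For fixed $\lambda,c,\tau$, consider all runs starting in $S$ and satisfying Assumption 4.1. Let $\mathcal N(\varepsilon)$ be the supremum, over these runs, of the first index $k$ with $\|v_{k+1}-x_k\|\le\varepsilon$.

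**Theorem 4.13.** *If $\omega=0$, then $\mathcal N(\varepsilon)=O(\log(1/\varepsilon))$. If $\omega>0$, then $\mathcal N(\varepsilon)=O(\varepsilon^{-\omega})$, and $\mathcal N(\varepsilon)\asymp\varepsilon^{-\omega}$ for all sufficiently small $c$. In particular, $\omega$ does not depend on the partition.*

*Proof.* All constants in this proof are independent of the run, of $\varepsilon$, and of $e$.

For the upper bound, consider the indices before the stopping index. For $e\in2^{\mathbb Z}$, let $n(e)$ count those with $e/2<A\rho_k\le e$. This count vanishes unless $\varepsilon<e\le2A\sqrt{\bar F-\inf F}$. Choose $e$ maximizing $n(e)e^\omega$. It suffices to bound this maximum by a constant, since summation over the dyadic scales then gives both upper bounds.

Such a bound is immediate if $n(e)\le4J$. It also holds if $e$ is bounded away from zero, because $\sum_k\rho_k^2\le\bar F-\inf F$.

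In the remaining case, at least $n(e)/J$ of the counted indices have $v_{k+1}$ in one piece of $S_e$. Let $i<j$ be the first and last of them. By Lemma 4.4,

$$\Delta:=F(v_{i+1})-F(v_{j+1})\ge\sum_{i<k<j}\rho_k^2\ge\frac{n(e)e^2}{8JA^2}.\tag{4.11}$$

The steps between $i$ and $j$ with $A\rho_k>e$ have total length at most $A^2\Delta/e$. Since $\omega<1$, the other steps have total length at most

$$\sum_{e'\le e}n(e')e'\le n(e)e^\omega\sum_{e'\le e}(e')^{1-\omega}\le Cn(e)e.$$

Consequently,

$$\|v_{i+1}-v_{j+1}\|\le3e+A^2\Delta/e+Cn(e)e\le K\Delta/e,$$

where $K$ depends only on $A,J,\omega$. Hence $\Delta\le D_K(e)\le Ce^{2-\omega}$, and (4.11) bounds $n(e)e^\omega$.

For the lower bound, let $\omega>0$ and fix a large $K$. For small $e$, (O4) gives a curve in $S_e$ along which $F$ drops by $\Delta\gtrsim e^{2-\omega}$ and whose length is at most $C_0K\Delta/e$. Put $b=1/(2C_0K)$.

The parts where the arclength derivative of $F$ exceeds $-be$ account for a drop of at most $\Delta/2$. The other parts therefore have total length at least $\Delta/(2e)$. By (O1), they form a bounded number of subcurves. One subcurve thus has length $\gtrsim e^{1-\omega}$, and $F$ decreases along it at rate at least $be$.

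Place $x_0,\dots,x_n$ on this subcurve at arclength spacing $Te$, where $T=2\lambda/b$ and $n\gtrsim e^{-\omega}$. Each step lowers $F$ by at least $2\lambda e^2$. As in Theorem 4.10(1), these points begin a run with exact reference points if $c\le2\lambda/T^2$. Continue that run with exact proximal steps.

For $k<n$, put $G=\|v_{k+1}-x_k\|\le\lambda e$. Let $u$ lie at arclength $T'e$ beyond $x_k$, where $T'=\min\{T,b/L\}$. Apply (2.1) at $x_k$ and at $v_{k+1}$, using $\sigma(v_{k+1})\le BG$. This gives

$$bT'e^2\le F(x_k)-F(u)\le CeG+\frac L2(T'e)^2.$$

Hence $G\gtrsim e$ for every $k<n$. Taking $e$ to be a sufficiently large fixed multiple of $\varepsilon$ proves the lower bound. $\square$

## 5. EXAMPLES

The following planar problems show that both improvements over the KL bounds can be strict. Fix an integer $n\ge2$. For $(x,y)\in\mathbb R^2$, put

$$u=x^{2n},\qquad w=x^{3n-1},\qquad Q=\frac{y^2}4-\frac{2uy}3+\frac{u^2+w^2}2,\qquad P=y^2Q.$$

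Let $h$ be the indicator of $S=[-1,1]\times[0,1]$. For $j\in\{1,2\}$, let $g$ be $(y\sqrt Q)^j$ multiplied by a smooth compactly supported function equal to one near $S$.

The quadratic form $Q$ is positive definite in $(y,u,w)$. Thus $y\sqrt Q$ is positively homogeneous of degree two in these variables and smooth away from the origin, so its gradient is Lipschitz. It follows that Assumption 2.1 holds. The function $F$ is semialgebraic and equals $P^{j/2}$ on $S$.

**5.1. Spectrum and KL exponent.** On $S$,

$$P\asymp y^2(y^2+u^2),\qquad\partial_yP=y\big((y-u)^2+w^2\big).$$

For $y>0$, normal vectors to $S$ have a nonnegative second coordinate. Therefore

$$\frac\sigma F\ge\frac j2\,\frac{\partial_yP}{P}\asymp\frac{(y-u)^2+w^2}{y(y^2+u^2)}.\tag{5.1}$$

The stationary points are thus exactly the minimizers $(x,0)$.

Where $|y-u|\ge u/2$, (5.1) gives $\sigma/F\gtrsim1/y$, so a slow arc in this region has $y\asymp r$. Its order is $2j$ at the origin and $j$ at any other minimizer. The region $|y-u|<u/2$ approaches the minimizers only at the origin. There $r\asymp|x|$ and $\sigma/F\gtrsim w^2/u^3=x^{-2}$, so this region contains no slow arc. The positive $y$-axis is slow.

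For $j=1$, all spectra are therefore empty. For $j=2$, the spectrum is $\{4\}$ at the origin and empty elsewhere.

On the curve $y=u$ with $x\downarrow0$, however,

$$P\asymp x^{8n},\qquad\partial_yP=x^{8n-2},\qquad\partial_xP=O(x^{8n-1}).$$

Hence $F\asymp x^{4jn}$ and $\sigma\asymp x^{4jn-2}$. Every KL exponent at the origin is at least $1-1/(2jn)$.

Thus (1.3) gives no bound better than $O(k^{-jn/(jn-1)})$ for runs converging to the origin. By Theorem 4.8, every run satisfying Assumption 4.1 converges linearly when $j=1$. When $j=2$, it converges linearly or has gap $\asymp k^{-2}$.

**5.2. Uniform complexity.** Take $j=2$. On $S_e$, we have $y((y-u)^2+w^2)\le e$. If $y\le2e^{1/3}$, then $F\lesssim y^4+ye\lesssim e^{4/3}$. If $y\ge2e^{1/3}$, then $|y-u|\le e^{1/3}$ and $x^{8n-2}\le2e$. In this second region, uniformly as $e\to0$,

$$F=P(x,x^{2n})+O(e^{4/3}),\qquad\frac{d}{dx}P(x,x^{2n})=O(|x|^{8n-1})=o(e).$$

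Follow a curve of length $R$ in $S_e$ until it ends or first enters the region $y\le2e^{1/3}$. Since $F\ge0$, its total drop satisfies $\Delta\le Ce^{4/3}+o(e)R$. For the pairs defining $D_K(e)$, we can take $R\le C_0K\Delta/e$. Hence $D_K(e)=O(e^{4/3})$ and $\omega\le2/3$.

Runs of order four exist by Theorem 4.10, and their residuals are $\gtrsim k^{-3/2}$ by Theorem 4.8. Therefore $\omega=2/3$. The KL complexity exponent is at least $1-1/(4n-1)$.

## 6. CONCLUSION

On a tame objective, HA-AIPG with relative errors has only finitely many sublinear convergence orders at each stationary point. Every sublinear run attains one of them with matching upper and lower bounds, and each of them occurs. These orders are determined by the slow arcs. The KL exponent also reflects other arcs, which explains why its rate can be pessimistic.

Absolute errors allow a run to follow some of those other arcs, and $\chi(s)$ measures their effect. For semialgebraic objectives, the exponent $\omega$ gives the corresponding exact complexity over a bounded level set. Outside the setting of Corollary 4.12, we leave open which elements of the spectrum occur for a prescribed $c$ when both proximal steps are exact.
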